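\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\CC{{\mathbb C}}
\def\QQ{{\mathbb Q}}
\def\bxi{{\pmb\xi}}
\def\cS{{\mathcal S}}
\def\cW{{\mathcal W}}
\def\cV{{\mathcal V}}
\numberwithin{equation}{section}

\begin{document}
\title{Reconstruction of sparse wavelet signals from the minimal number of Fourier measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a signal with at most $s$ nonzero coefficients in a compactly supported wavelet basis can be reconstructed from $2s$ Fourier measurements, in any dimension and without knowing how these coefficients are distributed among the levels. No smaller number suffices. For wavelets with algebraic filter coefficients and signals of bounded level and support, we give a sampling set in closed form and a deterministic polynomial-time reconstruction algorithm. The results extend to wavelet packets and framelets.
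\end{abstract}

\section{Introduction}

Many signals and images are described by a few wavelet coefficients (\cite{daubechies,mallat}), while devices such as magnetic resonance scanners measure their Fourier transform. In this paper, we ask how many Fourier measurements are needed to recover a sparse wavelet signal exactly, and whether an efficient algorithm can work with that number.

Let ${\bf D}$ be an expanding $n\times n$ integer matrix and $M=|\det{\bf D}|$. Let $\Phi=(\phi_1,\ldots,\phi_r)^T$ be a compactly supported scaling vector for ${\bf D}$, with wavelet vectors $\Psi_m=(\psi_{m,1},\ldots,\psi_{m,r})^T$, $1\le m\le M-1$; see Section \ref{mra.sec}. We call the functions
\begin{equation}\label{atoms}
\phi_l(\cdot-{\bf k})\quad{\rm and}\quad M^j\psi_{m,l}({\bf D}^j\cdot-{\bf k}),\qquad j\ge0,\ {\bf k}\in\ZZ^n,
\end{equation}
{\em atoms}. Those of the first kind have level $0$ and position ${\bf k}$, and those of the second kind have level $j$ and position ${\bf D}^{-j}{\bf k}$. A signal $f$ is {\em $s$-sparse} if it is a complex linear combination of at most $s$ atoms. Its Fourier measurements on a set $\Omega\subset\RR^n$ are
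$$\hat f(\bxi)=\int_{\RR^n}f({\bf x})e^{-i{\bf x}\cdot\bxi}d{\bf x},\qquad\bxi\in\Omega.$$

Zhang and Dragotti \cite{zhang} recovered one-dimensional sparse wavelet signals by applying Prony's method to one level after another. Chen, Cheng and Sun \cite{ccs} treated all $n$, $r$ and ${\bf D}$. They assume that the levels are less than $J$, that each $\Psi_m$ occurs with at most $s_j$ shifts at level $j$, and that $\Phi$ occurs with at most $s_0$ shifts. Their main theorem provides a sampling set with
\begin{equation}\label{ccs.bound}
\#\Omega\le 2Mr(s_0+\cdots+s_{J-1}).
\end{equation}
Both constructions need the numbers $s_j$ in advance. If only the total sparsity $s$ is known, one has to take $s_j=s$ for every $j$, and the bound becomes $2MrJs$.

Convex optimization with random frequencies is stable, but its sampling bounds contain logarithmic factors in the resolution (\cite{krahmer,ahpr,liadcock}); see \cite{alberti} for the further difficulties caused by redundant systems. Prony's method handles splines with few knots \cite{plonka}, and hence spline wavelets, with $O(s)$ measurements. It also handles sparse sums of eigenfunctions of suitable operators \cite{peter}. We know of no such reduction for general wavelets, such as those of Daubechies.

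In Theorem \ref{main.thm}, we show that exactly $2s$ Fourier measurements suffice to reconstruct every $s$-sparse signal in time polynomial in the number $N$ of candidate atoms. The filter coefficients are assumed to be algebraic, but the coefficients of the signal are arbitrary complex numbers. The number $2s$ is optimal, and it depends on none of $J$, $M$, $r$ and $n$. In Theorem \ref{all.thm}, we show that if no bound on the running time is required, then $2s$ measurements suffice for every wavelet system in \cite{ccs}, with no restriction on levels or positions. For instance, a combination of $s$ Daubechies wavelets is determined by $\hat f(1),\hat f(2),\ldots,\hat f(2s)$. Corollary \ref{frame.cor} treats wavelet packets and framelets, for which exact reconstruction was posed as a problem in \cite{ccs}.

It is well known that $2s$ generic linear measurements determine an $s$-sparse vector \cite[Chapter 2]{foucart}, so the main point is the algorithm. We sample along a geometric progression, as Ben-Or and Tiwari \cite{bt} do for sparse polynomials. Lattice reduction \cite{lll} gives a multiple of the measurement vector whose digits in a large base are small. The idea of using such a rounding to preserve unknown linear relations of small height is due to Frank and Tardos \cite{ft}. We then show that the digits are weighted antidiagonal sums of a matrix of rank at most $s$. Such sums were studied by Roth \cite{roth} and decoded by Forbes and Shpilka \cite{fs}. Lattice reduction has been used before to recover vectors with rational entries, see for instance \cite{gz}.

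\section{Multiresolution analysis and wavelets}\label{mra.sec}

Put ${\bf M}={\bf D}^T$. As in \cite{ccs}, the components of $\Phi$ are compactly supported functions in $L^2(\RR^n)$ whose integer shifts form a Riesz basis of their closed span, and
\begin{equation}\label{refine}
\widehat\Phi({\bf M}\bxi)={\bf G}_0(\bxi)\widehat\Phi(\bxi),\qquad
\widehat\Psi_m({\bf M}\bxi)={\bf G}_m(\bxi)\widehat\Phi(\bxi),\quad 1\le m\le M-1.
\end{equation}
The filters ${\bf G}_m$ are $r\times r$ matrices of trigonometric polynomials. The block matrix $({\bf G}_m(\bxi+2\pi{\bf M}^{-1}{\bf p}))$, indexed by $0\le m\le M-1$ and ${\bf p}\in\ZZ^n/{\bf M}\ZZ^n$, is nonsingular for every $\bxi$. We use two standard consequences of these assumptions (see \cite{ccs}): the atoms are linearly independent, and
\begin{equation}\label{rank}
{\rm span}\{\widehat\Phi(\bxi+2\pi{\bf k}):\ {\bf k}\in\ZZ^n\}=\CC^r\quad\text{for all }\bxi\in\RR^n.
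\end{equation}

By \eqref{refine}, ${\bf G}_0(0)^j\widehat\Phi(2\pi{\bf k})=\widehat\Phi(2\pi{\bf M}^j{\bf k})$. For ${\bf k}\neq0$ this tends to zero as $j\to\infty$, by the Riemann--Lebesgue lemma. Hence by \eqref{rank}, the powers of ${\bf G}_0(0)$ converge to a matrix with range $\CC\widehat\Phi(0)$. So the eigenvalues of ${\bf G}_0(0)$ have modulus at most one, and its fixed vectors are the multiples of $\widehat\Phi(0)$.

Denote the homogeneous part of degree $d$ of a Taylor series at the origin by a superscript $[d]$. Then
\begin{equation}\label{moments}
\widehat\Phi^{[d]}({\bf M}\bxi)-{\bf G}_0(0)\widehat\Phi^{[d]}(\bxi)=\sum_{e<d}{\bf G}_0^{[d-e]}(\bxi)\widehat\Phi^{[e]}(\bxi).
\end{equation}
On homogeneous polynomials of degree $d\ge1$, composition with ${\bf M}$ has only eigenvalues of modulus larger than one, and it commutes with multiplication by ${\bf G}_0(0)$. Therefore \eqref{moments} determines $\widehat\Phi^{[d]}$ from the parts of lower degree. In particular $\widehat\Phi(0)\ne0$.

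We call the wavelet system {\em algebraic} if the coefficients of all filters ${\bf G}_m$ and the entries of $\widehat\Phi(0)$ are algebraic numbers. By the above, the condition on $\widehat\Phi(0)$ is only a normalization. The Haar, Daubechies, B-spline and Alpert systems are algebraic. For an algebraic system we fix a number field $K=\QQ(\theta)\subset\CC$ containing these numbers and $i$, where $\theta$ is an algebraic integer of degree $n_K$. Elements of $K$ are stored by their rational coordinates in the basis $1,\theta,\ldots,\theta^{n_K-1}$, and time is counted in bit operations. Linear systems over $K$ can be solved in polynomial time.

For positive integers $J$ and $R$, let $\cW_{J,R}$ be the set of atoms with level less than $J$ and position in $[-R,R)^n$. Its cardinality is
$$N=r(2R)^nM^J.$$
Let $\cV_{J,R}$ be the set of the $N$ functions $M^J\phi_l({\bf D}^J\cdot-{\bf k})$ with ${\bf D}^{-J}{\bf k}\in[-R,R)^n$. Unless stated otherwise, implied constants depend only on the wavelet system, including $n$ and ${\bf D}$. Since $\sup_{j\ge 0}\|{\bf D}^{-j}\|<\infty$, the functions in $\cW_{J,R}\cup\cV_{J,R}$ are supported in a ball of radius $O(R)$ about the origin. Their $L^1$ norms are $O(1)$.

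\begin{lemma}\label{moment.lem}
For an algebraic system and $g\in\cW_{J,R}\cup\cV_{J,R}$, the Taylor coefficients of $\hat g$ at the origin lie in $K$. Those of total degree at most $d$ can be computed in time $(N+d)^{O(1)}$.
\end{lemma}

\begin{proof}
The equations \eqref{moments} of degrees $1,\ldots,d$ form a nonsingular linear system over $K$ with $O(d^n)$ unknowns and entries of bit length polynomial in $d$. Solving it gives the coefficients of $\widehat\Phi$, and \eqref{refine} gives those of $\widehat\Psi_m$. Finally, $\hat g(\bxi)$ is the product of $e^{-i{\bf k}\cdot{\bf M}^{-j}\bxi}$ and a component of $\widehat\Phi({\bf M}^{-j}\bxi)$ or $\widehat\Psi_m({\bf M}^{-j}\bxi)$, where $j\le J$.
\end{proof}

The next lemma limits the number of vanishing moments of a signal.

\begin{lemma}\label{order.lem}
There is a positive integer $a_1$, depending only on the wavelet system, with the following property. If $f\neq0$ lies in the span of $\cW_{J,R}\cup\cV_{J,R}$, then $\hat f$ has a nonzero Taylor coefficient at the origin of total degree less than $N^{a_1}$.
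\end{lemma}

\begin{proof}
The function $g=f({\bf D}^{-J}\cdot)$ is a finite combination of integer shifts of $\phi_1,\ldots,\phi_r$, so $\hat g=\widehat{\bf a}^T\widehat\Phi$ for a vector $\widehat{\bf a}$ of trigonometric polynomials. The functions $\hat g$ and $\hat f$ vanish to the same order at the origin. Also $g$ is supported in a ball about the origin of radius $\varrho\ge1$, where $\varrho=O(R\|{\bf D}\|^J)=N^{O(1)}$.

By \eqref{rank} and compactness, there is a finite set $\Lambda\subset\ZZ^n$ such that $\sum_{{\bf k}\in\Lambda}\widehat\Phi(\bxi+2\pi{\bf k})\widehat\Phi(\bxi+2\pi{\bf k})^*$ is uniformly positive definite on $[-\pi,\pi]^n$. Integrate $\sum_{{\bf k}\in\Lambda}|\hat g(\bxi+2\pi{\bf k})|^2$ over this cube and use the upper Riesz bound. This gives constants $\beta_0,\beta_1>0$, depending only on $\Phi$, such that
$$\sup_{\|\bxi\|_2\le\beta_1}|\hat g(\bxi)|\ge\beta_0\|g\|_2.$$
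If all Taylor coefficients of $\hat g$ of degree less than $d$ vanish, then Taylor's formula for $e^{-i{\bf x}\cdot\bxi}$ bounds the same supremum by
$$\|g\|_1\frac{(\beta_1\varrho)^d}{d!}\le(2\varrho)^{n/2}\Big(\frac{3\beta_1\varrho}{d}\Big)^d\|g\|_2.$$
The two estimates force $d=O(\varrho)$.
\end{proof}

\section{Reconstruction of sparse wavelet signals}\label{main.sec}

Take $a_1$ from Lemma \ref{order.lem} and a positive integer $a_2$. Set $L=N^{a_1}$ and $T=2^{N^{a_2}}$, and let
$${\pmb\gamma}(X)=\big(X^{L^n+1},X^{L^n+L},\ldots,X^{L^n+L^{n-1}}\big),$$
which is a Kronecker substitution. Define
\begin{equation}\label{omega}
\Omega=\big\{{\pmb\gamma}(2^{-t}/T):\ 0\le t\le 2s-1\big\}.
\end{equation}
Then $\#\Omega=2s$. For $n=1$ one may also take ${\pmb\gamma}(X)=X$, so that $\Omega$ consists of $2s$ consecutive powers of two. Our main result is as follows.

\begin{theorem}\label{main.thm}
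For every algebraic wavelet system there are positive integers $a_2,a_3$ and a deterministic algorithm with the following property. Let $J,R,\lambda$ be positive integers, $\cW_{J,R}=\{g_1,\ldots,g_N\}$ and $1\le s\le N$. Let $f=\sum_{\nu}c_\nu g_\nu$ be $s$-sparse with $\max_\nu|c_\nu|\le1$. Given the Fourier measurements of $f$ on the set $\Omega$ in \eqref{omega}, each with error at most $2^{-\lambda-N^{a_3}}$, the algorithm finds in time $(N+\lambda)^{O(1)}$ numbers $c'_\nu\in K$ such that
$$\max_\nu|c_\nu-c'_\nu|\le2^{-\lambda},\qquad\text{and}\qquad c'_\nu=0\ \text{ whenever }\ c_\nu=0.$$
In particular, the exact measurements on $\Omega$ determine every $s$-sparse signal in the span of $\cW_{J,R}$. If $2s\le N$, no set of fewer than $2s$ frequencies has this last property.
\end{theorem}

The set $\Omega$ does not depend on the accuracy $\lambda$, and the support of $(c_\nu)$ is found exactly as soon as $2^{-\lambda}$ is smaller than every nonzero $|c_\nu|$.

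The proof uses two known lemmas, which we prove for completeness. The first is the leading-term argument behind the rank-preserving matrices of \cite[Section 4]{fs}. We order monomials by total degree and then lexicographically, and write ${\bf q}\circ\bxi$ for the componentwise product.

\begin{lemma}\label{det.lem}
Let $F_1,\ldots,F_\rho$ be linearly independent power series in $\bxi$. Exactly $\rho$ monomials $\bxi^{\alpha_1},\ldots,\bxi^{\alpha_\rho}$ occur as lowest monomials of nonzero elements of their span. If $\det({\bf q}_t^{\alpha_j})_{t,j}\ne0$ for some vectors ${\bf q}_1,\ldots,{\bf q}_\rho$, then $\det(F_j({\bf q}_t\circ\bxi))_{t,j}$ is nonzero, with lowest monomial $\bxi^{\alpha_1+\cdots+\alpha_\rho}$.
\end{lemma}

\begin{proof}
Gaussian elimination gives a basis of the span of the form $\bxi^{\alpha_j}+(\text{higher monomials})$ with distinct $\alpha_j$. This proves the first assertion. The change of basis multiplies the determinant by a nonzero constant. In the new basis the determinant is $\det({\bf q}_t^{\alpha_j})\bxi^{\alpha_1+\cdots+\alpha_\rho}+(\text{higher monomials})$.
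\end{proof}

The second lemma is the decoding method of Forbes and Shpilka \cite[Section 7]{fs}. Recall that Prony's method finds a vector $(v_d)$ with at most $\sigma$ nonzero entries from the sums $\sum_dv_dz_d^t$, $0\le t<2\sigma$, where the $z_d$ are given, distinct and nonzero. It only solves linear systems and evaluates a polynomial at the $z_d$ (see \cite[Section 7.1]{fs}).

\begin{lemma}\label{rank.lem}
Let $(u_{e,d})_{0\le e,d\le E}$ be a matrix over $K$ of rank at most $s$. Its entries with $e+d\le E$ can be computed from the numbers
$$\sum_{e+d=k}u_{e,d}2^{-td},\qquad0\le k\le E,\quad 0\le t<2s,$$
in time polynomial in $s$, $E$ and the bit length of these entries.
\end{lemma}

\begin{proof}
Suppose that the entries with $e+d<k$ have been found. Call the columns $d<k-e$ the known part of row $e$. From each row $e\le k$ subtract a combination of the original rows above it, chosen so that its known part begins with as many zeros as possible. These combinations are found by solving linear systems in the known original entries, so they have polynomial bit length.

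Call a new row a pivot row if its known part is nonzero, and call the column of its first nonzero entry a pivot column. Two pivot rows cannot have the same pivot column, since otherwise the lower one could be reduced further. So the number $\sigma$ of pivot rows is at most $s$.

Let $v_d$ be the new entry at $(k-d,d)$, $0\le d\le k$, and put $z_d=2^{-d}$. The difference $v_d-u_{k-d,d}$ is a known combination of known entries. Hence the sums $\sum_dv_dz_d^t$, $0\le t<2s$, are known. Let $I$ be the set of those $d$ for which $k-d$ is a pivot row or $d$ is a pivot column, so that $\#I\le2\sigma$. If $d\notin I$ and $v_d\ne0$, then the first nonzero entry of row $k-d$ is in column $d$. These rows and the pivot rows begin in distinct columns, so they are linearly independent. Thus at most $s-\sigma$ of the $v_d$ with $d\notin I$ are nonzero.

Let $\Pi(z)=\prod_{d\in I}(z-z_d)$. The sums $\sum_dv_d\Pi(z_d)z_d^t$, $0\le t<2(s-\sigma)$, are known, and Prony's method finds the $d\notin I$ with $v_d\ne0$. Now $(v_d)$ is supported on a known set of at most $s+\sigma\le 2s$ indices, and it is obtained from a Vandermonde system. This gives the entries with $e+d=k$.
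\end{proof}

We now come to the main step, which halves the residual using only the unknown active atoms. For a vector or matrix, $|\cdot|$ denotes the largest modulus of an entry. For a power series $F$ in one variable $X$, $|F|_1$ denotes the sum of the moduli of its coefficients, and its order is the degree of its lowest term. Note that $|FG|_1\le|F|_1|G|_1$.

Fix a positive integer $a_0$. Let $N\ge2$, and let $F_1,\ldots,F_N\in K[[X]]$, not necessarily linearly independent, satisfy the following conditions:
\begin{itemize}
\item[(A1)] the coefficient of $X^d$ in $F_\nu$ can be computed in time $(N+d)^{a_0}$;
\item[(A2)] $|F_\nu|_1\le2^{N^{a_0}}$;
\item[(A3)] every nonzero series in their complex span has order at most $\ell:=N^{a_0}$.
\end{itemize}
For $1\le s\le N$ and $T=2^{N^{a_2}}$, put
$$\kappa=s\ell,\qquad E=\kappa+\ell,\qquad\eta=1/T,\qquad\cS F=\big(F(2^{-t}\eta)\big)_{0\le t<2s}.$$

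\begin{proposition}\label{half.prop}
There is an integer $a_2$, depending only on $K$ and $a_0$, with the following property. Let $F_{\nu_1},\ldots,F_{\nu_\rho}$ be linearly independent, $1\le\rho\le s$, and let $F=\sum_jc_jF_{\nu_j}$ with ${\bf c}=(c_j)\in\CC^\rho$.
\begin{itemize}
\item[(a)] We have $|{\bf c}|\le T^{\kappa+1}|\cS F|$.
\item[(b)] Suppose that $|\cS F|\le1$. Given $\cS F$ with error at most $T^{-E-1}$, and without knowing $\nu_1,\ldots,\nu_\rho$, one can compute in time $N^{O(1)}$ a vector ${\bf c}'\in K^N$ such that $F'=\sum_\nu c'_\nu F_\nu$ lies in the span of $F_{\nu_1},\ldots,F_{\nu_\rho}$ and $|\cS(F-F')|\le1/2$.
\end{itemize}
\end{proposition}

\begin{proof}
In this proof, implied constants depend only on $K$ and $a_0$. A subscript on a boldface series denotes its coefficient of that degree.

{\em Step 1: relations among the measurements.}
Consider the $2s\times\rho$ matrix ${\bf A}(X)=(F_{\nu_j}(2^{-t}X))_{t,j}$, so that ${\bf y}:=\cS F={\bf A}(\eta){\bf c}$. Let $\Delta(X)$ be the determinant of its first $\rho$ rows. For distinct $d_1,\ldots,d_\rho$ the Vandermonde matrix $(2^{-td_j})_{0\le t<\rho,\,j}$ is nonsingular. Hence by Lemma \ref{det.lem} and (A3), $\Delta$ is nonzero and has order $\kappa'\le\kappa$.

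Let ${\bf B}$ be the adjugate of the first $\rho$ rows of ${\bf A}$, extended by zero columns to size $\rho\times2s$. Set
$${\bf P}=\Delta{\bf I}-{\bf A}{\bf B},\qquad{\bf W}=(X^\kappa/\Delta){\bf B}.$$
Since $X^\kappa/\Delta\in K[[X]]$, these are matrices over $K[[X]]$, and
\begin{equation}\label{identities}
{\bf B}{\bf A}=\Delta{\bf I},\qquad{\bf P}{\bf A}=0,\qquad X^\kappa{\bf I}-{\bf A}{\bf W}=(X^\kappa/\Delta){\bf P}.
\end{equation}
They are used only in the analysis.

By (A1), the coefficients of ${\bf A}$ of degree at most $2E$ have a common denominator of size $2^{N^{O(1)}}$, and all their conjugates are bounded by $2^{N^{O(1)}}$. Expanding the determinants shows the same for $\Delta$, ${\bf B}$ and ${\bf P}$, so these coefficients have bit length $N^{O(1)}$. Inverting $X^{-\kappa'}\Delta$ modulo $X^{E+1}$ amounts to a triangular linear system. Therefore ${\bf W}_0,\ldots,{\bf W}_E$ also have bit length $N^{O(1)}$. Together with (A2), this gives an integer $H=2^{N^{O(1)}}$ with $H\ge2s(E+2)$, independent of $T$ and of $\nu_1,\ldots,\nu_\rho$, such that:
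\begin{itemize}
\item[(H1)] $\Delta$ and all entries of ${\bf A},{\bf B},{\bf P}$ have norm $|\cdot|_1$ at most $H$;
\item[(H2)] some positive integer $H'\le H$ multiplies all entries of ${\bf P}_0,\ldots,{\bf P}_E$ into $\ZZ[\theta]$, and all conjugates of these entries have modulus at most $H$;
\item[(H3)] the coefficient of $X^{\kappa'}$ in $\Delta$ has modulus at least $1/H$, and $|{\bf W}_e|\le H$ for $e\le E$.
\end{itemize}

Since $i\in K$, the embeddings of $K$ in $\CC$ come in conjugate pairs. Choose one from each pair, the first being the inclusion. This identifies $K$ with a subring of $\CC^{n_K/2}$, and $1,\theta,\ldots,\theta^{n_K-1}$ is a real basis of that space. Let $\|\cdot\|$ be the maximum norm on $\CC^{n_K/2}$ and on tuples of its elements. A nonzero element of $\ZZ[\theta]$ has norm at least one, because the product of its conjugates is a nonzero integer. For $z\in\CC$ put $z^\sharp=(z,0,\ldots,0)$, and extend this to vectors entrywise. Then $wz^\sharp=(wz)^\sharp$ for $w\in K$.

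Fix an integer $\Theta\ge\sum_{j<n_K}\|\theta^j\|$, and set
$$\epsilon=H^{-5},\qquad\delta=2s(E+1)n_K,\qquad Q=2^{\delta(\delta+1)/4}(2\Theta/\epsilon)^\delta.$$
Then $Q/\epsilon=2^{N^{O(1)}}$, and we choose $a_2$ so that
\begin{equation}\label{T.large}
T\ge4Q/\epsilon.
\end{equation}
By (H1) and (H3), $|\Delta(\eta)|\ge\eta^{\kappa'}(1/H-H\eta)\ge\eta^\kappa/(2H)$. As $\Delta(\eta){\bf c}={\bf B}(\eta){\bf y}$, we obtain $|{\bf c}|\le2H^3T^\kappa|{\bf y}|\le T^{\kappa+1}|{\bf y}|$. This proves (a).

{\em Step 2: extraction of digits.}
We use the following result \cite[Proposition (1.39)]{lll}. Given rational numbers $\alpha_1,\ldots,\alpha_\delta$ and $0<\epsilon'<1$, one can find in polynomial time integers $q,m_1,\ldots,m_\delta$ with
$$|q\alpha_j-m_j|\le\epsilon'\quad(1\le j\le\delta),\qquad1\le q\le2^{\delta(\delta+1)/4}(\epsilon')^{-\delta}.$$

From the given approximation of ${\bf y}$, compute $\tilde{\bf y}\in K^{2s}$ of bit length $N^{O(1)}$ with $\|\tilde{\bf y}-{\bf y}^\sharp\|\le2T^{-E-1}$. Apply the above result with $\epsilon'=\epsilon/(2\Theta)$ to the $\delta$ rational coordinates of $\tilde{\bf y},T\tilde{\bf y},\ldots,T^E\tilde{\bf y}$. We obtain an integer $1\le q\le Q$ and vectors ${\bf Z}_e\in\ZZ[\theta]^{2s}$ with $\|qT^e\tilde{\bf y}-{\bf Z}_e\|\le\epsilon/2$. By \eqref{T.large},
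\begin{equation}\label{round}
\|qT^e{\bf y}^\sharp-{\bf Z}_e\|\le\epsilon,\qquad0\le e\le E.
\end{equation}
Define the digits ${\bf Y}_0={\bf Z}_0$ and ${\bf Y}_e={\bf Z}_e-T{\bf Z}_{e-1}$ for $1\le e\le E$. By \eqref{round}, $|{\bf Y}_0|\le Q+\epsilon$ and $|{\bf Y}_e|\le(1+T)\epsilon$ for $e\ge1$. Thus
\begin{equation}\label{digits}
|{\bf Y}_e|\le2\epsilon T,\qquad0\le e\le E.
\end{equation}

Put ${\bf Z}=\sum_{e\le E}{\bf Z}_eX^e$ and ${\bf Y}=\sum_{e\le E}{\bf Y}_eX^e$. We claim that
\begin{equation}\label{lift}
{\bf P}{\bf Y}\equiv0\pmod{X^{E+1}}.
\end{equation}
Indeed, ${\bf P}(\eta){\bf y}=0$ by \eqref{identities}. So for $0\le k\le E$,
$$\sum_{d\le k}{\bf P}_d{\bf Z}_{k-d}=\sum_{d\le k}{\bf P}_d\big({\bf Z}_{k-d}-qT^{k-d}{\bf y}^\sharp\big)-\Big(q\sum_{d>k}\eta^{d-k}{\bf P}_d{\bf y}\Big)^\sharp.$$
By (H1), (H2), \eqref{T.large} and \eqref{round}, the norm of the right side is at most
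$$2s(E+1)H\epsilon+2sHQ\eta\le2s(E+2)H\epsilon\le H^{-3}.$$
After multiplication by $H'$, the left side has entries in $\ZZ[\theta]$ of norm less than one, so it vanishes. Hence ${\bf P}{\bf Z}\equiv0$ modulo $X^{E+1}$. Since ${\bf Y}\equiv(1-TX){\bf Z}$, the claim follows.

{\em Step 3: a matrix of low rank.}
Let ${\bf C}={\bf W}{\bf Y}\in K[[X]]^\rho$. By \eqref{identities} and \eqref{lift},
\begin{equation}\label{AC}
{\bf A}{\bf C}\equiv X^\kappa{\bf Y}\pmod{X^{E+1}}.
\end{equation}
Define
$$U_e=\sum_{j=1}^\rho({\bf C}_e)_jF_{\nu_j}=\sum_{d\ge0}u_{e,d}X^d,\qquad e\ge0.$$
The matrix $(u_{e,d})_{0\le e,d\le E}$ has rank at most $\rho\le s$, and its entries have bit length $N^{O(1)}$. The $t$-th entry of ${\bf A}{\bf C}$ is $\sum_eX^eU_e(2^{-t}X)$. So \eqref{AC} says that
\begin{equation}\label{antidiag}
\sum_{e+d=k}u_{e,d}2^{-td}=({\bf Y}_{k-\kappa})_t,\qquad0\le k\le E,\quad 0\le t<2s,
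\end{equation}
where ${\bf Y}_e=0$ for $e<0$. The right sides were computed in Step 2. By Lemma \ref{rank.lem}, we can compute $u_{e,d}$ for all $e\le\kappa$ and $d\le\ell$. Thus we know the series
\begin{equation}\label{Fprime}
F'=q^{-1}\sum_{e=0}^\kappa T^{\kappa-e}U_e
\end{equation}
modulo $X^{\ell+1}$. It lies in the $K$-span of $F_{\nu_1},\ldots,F_{\nu_\rho}$. Hence the linear system $\sum_\nu c'_\nu F_\nu\equiv F'\pmod{X^{\ell+1}}$ has a solution ${\bf c}'\in K^N$, and we compute one. By (A3), $\sum_\nu c'_\nu F_\nu=F'$.

{\em Step 4: the residual.}
Let $\widetilde{\bf C}=\sum_{e\le\kappa}{\bf C}_eX^e$, so that $q\,\cS F'=T^\kappa{\bf A}(\eta)\widetilde{\bf C}(\eta)$. By (H3) and \eqref{digits},
$$|{\bf C}_e|\le2s(\kappa+1)H\cdot2\epsilon T\le2H^2\epsilon T,\qquad e\le\kappa.$$
So every entry of ${\bf A}\widetilde{\bf C}$ has norm $|\cdot|_1$ at most $s(\kappa+1)H\cdot2H^2\epsilon T\le H^4\epsilon T$. By \eqref{AC}, ${\bf A}\widetilde{\bf C}\equiv X^\kappa{\bf Z}_0$ modulo $X^{\kappa+1}$. Therefore
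$$|q\,\cS F'-{\bf Z}_0|\le T^\kappa\eta^{\kappa+1}H^4\epsilon T=1/H.$$
Also $|q{\bf y}-{\bf Z}_0|\le\epsilon$ by \eqref{round}. Since $q\ge1$ and $H\ge4$, we conclude that $|\cS(F-F')|\le2/H\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main.thm}]
Set $F_\nu(X)=\hat g_\nu({\pmb\gamma}(X))$. We first verify (A1)--(A3) with $a_0$ depending only on the wavelet system. Condition (A1) follows from Lemma \ref{moment.lem}. Since $|e^{-i{\bf x}\cdot{\pmb\gamma}(X)}|_1\le e^{|x_1|+\cdots+|x_n|}$, we have $|F_\nu|_1\le\|g_\nu\|_1e^{O(R)}$, which gives (A2).

For (A3), let $g\ne0$ lie in the span of $\cW_{J,R}$, and let $d$ be the lowest total degree in the Taylor series of $\hat g$. By Lemma \ref{order.lem}, $d<L$. The substitution $\bxi={\pmb\gamma}(X)$ turns $\xi_1^{\alpha_1}\cdots\xi_n^{\alpha_n}$ into the power of $X$ with exponent
$$(\alpha_1+\cdots+\alpha_n)L^n+\alpha_1+\alpha_2L+\cdots+\alpha_nL^{n-1}.$$
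For monomials of degree $d$, these exponents are distinct and less than $(d+1)L^n$. For monomials of higher degree, they are at least $(d+1)L^n$. Hence $\hat g({\pmb\gamma}(X))$ is nonzero and has order less than $L^{n+1}$. This proves (A3), and it shows that $F_1,\ldots,F_N$ are linearly independent.

Take $a_2$ from Proposition \ref{half.prop}. The series $F=\sum_\nu c_\nu F_\nu$ satisfies $\cS F=(\hat f(\bxi))_{\bxi\in\Omega}$ and $|\cS F|\le2^{k_0}$, where $k_0=N+N^{a_0}$. Let $S$ be any nonempty set of at most $s$ indices that contains the support of $(c_\nu)$. We construct series $F^{(k)}$, $k\ge-k_0$, in the $K$-span of $\{F_\nu:\nu\in S\}$ with
$$|\cS(F-F^{(k)})|\le2^{-k}.$$
Start with $F^{(-k_0)}=0$. Given $F^{(k)}$, apply Proposition \ref{half.prop}(b) to $2^k(F-F^{(k)})$, and set $F^{(k+1)}=F^{(k)}+2^{-k}F'$. Stop at $k_1=\lambda+(\kappa+1)N^{a_2}$, and let $c'_\nu$ be the coefficients of $F^{(k_1)}$. By Proposition \ref{half.prop}(a), $\max_\nu|c_\nu-c'_\nu|\le2^{-\lambda}$. The algorithm does not use $S$, so $(c'_\nu)$ is supported in every admissible $S$, and hence in the support of $(c_\nu)$.

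The $k$-th step needs each of $\cS F$ and $\cS F^{(k)}$ with error at most $2^{-k-1}T^{-E-1}$. The data provide the first if $N^{a_3}\ge(\kappa+E+2)N^{a_2}$, which holds for a suitable $a_3$. By (A1) and (A2), the second is computed by truncating the series. There are $\lambda+N^{O(1)}$ steps, and each produces a vector of bit length $N^{O(1)}$. So the total time is $(N+\lambda)^{O(1)}$.

Two $s$-sparse signals with equal measurements can be scaled by a common factor so that their coefficients are bounded by one. They then share an output for every $\lambda$, so they are equal.

Finally, let $\Omega'$ have fewer than $2s$ points, and take two disjoint sets of $s$ atoms. Some nontrivial combination of these $2s$ atoms has Fourier transform zero on $\Omega'$. It is the difference of two distinct $s$-sparse signals that have the same measurements on $\Omega'$.
\end{proof}

If no bound on the running time is required, the restrictions on levels, positions and filters can be removed. Let $p_1,\ldots,p_n$ be the first $n$ primes.

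\begin{theorem}\label{all.thm}
Consider any wavelet system as in Section \ref{mra.sec}, and let ${\bf h}=(h_1,\ldots,h_n)\in\RR^n$. In each of the following cases, for every $s\ge1$, all $s$-sparse signals can be reconstructed from their exact Fourier measurements on $\Omega$.
\begin{itemize}
\item[(i)] $\Omega=\{(p_1^th_1,\ldots,p_n^th_n):0\le t\le2s-1\}$, and ${\bf h}$ lies outside a null set that depends only on the system. This set is countable if $n=1$.
\item[(ii)] $\Omega=\{{\bf h},2{\bf h},\ldots,2s{\bf h}\}$, $r=1$, and $e^{ih_1},\ldots,e^{ih_n}$ are algebraically independent over the field $K_0$ generated by the filter coefficients.
\end{itemize}
Case (i) remains true when the atoms are replaced by any countable family of compactly supported integrable functions.
\end{theorem}

\begin{proof}
A nonzero difference of two $s$-sparse signals is a combination of linearly independent atoms $g_1,\ldots,g_\rho$ with $\rho\le2s$. We show that the matrix of the values of $\hat g_1,\ldots,\hat g_\rho$ at the first $\rho$ points of $\Omega$ is nonsingular. Then the measurements determine the signal, and it is found by running through the countably many sets of at most $s$ atoms until the corresponding linear system is consistent.

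(i) Put ${\bf q}_t=(p_1^t,\ldots,p_n^t)$, $0\le t<\rho$. For distinct multi-indices $\alpha_j$, the matrix $({\bf q}_t^{\alpha_j})$ is a Vandermonde matrix with distinct nodes. By Lemma \ref{det.lem}, $\det(\hat g_j({\bf q}_t\circ\bxi))$ is a nonzero entire function. Its real zeros form a null set, which is countable if $n=1$. We exclude these zeros for each of the countably many finite independent families.

(ii) Write $\phi=\phi_1$. Since $\hat\phi(0)\neq0$, we can choose $J$ larger than the levels of all $g_j$ and such that $\hat\phi(t{\bf M}^{-J}{\bf h})\ne0$ for $1\le t\le\rho$. By \eqref{refine},
$$\hat g_j(\bxi)=P_j(\bxi)\hat\phi({\bf M}^{-J}\bxi),$$
where the $P_j$ are linearly independent Laurent polynomials over $K_0$ in $e^{i\xi_1/M^J},\ldots,e^{i\xi_n/M^J}$. The hypothesis implies that $h_1,\ldots,h_n$ are linearly independent over $\QQ$. So the functions $\tau\mapsto P_j(\tau{\bf h})$ are linearly independent as well.

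For distinct integers $d_j\ge0$, the matrix $(t^{d_j})_{1\le t,j\le\rho}$ is nonsingular by Descartes' rule of signs. By Lemma \ref{det.lem}, $\det(P_j(t\tau{\bf h}))_{t,j}$ does not vanish identically in $\tau$. Hence $\det(P_j(t\bxi))_{t,j}$ is a nonzero Laurent polynomial over $K_0$ in the above exponentials. At $\bxi={\bf h}$ these exponentials are algebraically independent over $K_0$, so the determinant is not zero there.
\end{proof}

For algebraic filters, the Lindemann--Weierstrass theorem shows that the condition on ${\bf h}$ in (ii) holds whenever $h_1,\ldots,h_n$ are algebraic and linearly independent over $\QQ$. One may take $h=1$ on the line and ${\bf h}=(1,\sqrt2)$ in the plane.

Theorem \ref{all.thm} also gives the exact form of the bound \eqref{ccs.bound}.

\begin{corollary}\label{levels.cor}
For the signals with level sparsities at most $s_0,\ldots,s_{J-1}$, as in \eqref{ccs.bound}, the smallest cardinality of a sampling set that permits reconstruction is
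$$2r\big(s_0+(M-1)(s_0+\cdots+s_{J-1})\big).$$
\end{corollary}

\begin{proof}
These signals are $s$-sparse with $s=r(s_0+(M-1)\sum_js_j)$, so $2s$ measurements suffice. For the lower bound, repeat the last paragraph of the proof of Theorem \ref{main.thm} with two disjoint sets of $s$ atoms, each having the prescribed level sparsities.
\end{proof}

Proposition \ref{half.prop} allows linearly dependent series. It therefore applies to redundant dictionaries, where the signal is recovered although its coefficients need not be unique.

\begin{corollary}\label{frame.cor}
Let the wavelet system be algebraic, and fix a positive integer $a$. Let ${\mathcal D}$ be a family of $K$-linear combinations of the functions in $\cV_{J,R}$, given by a coefficient matrix of total bit length at most $N^a$. Let $f$ be a complex combination of at most $s\le N$ members of ${\mathcal D}$ with $\|f\|_2\le1$. From its $2s$ Fourier measurements on the set \eqref{omega}, each with error at most $2^{-\lambda-N^{a_3}}$, one can compute in time $(N+\lambda)^{O(1)}$ a signal $f'$ with $\|f-f'\|_2\le2^{-\lambda}$. Here $a_2$, $a_3$ and the implied constant depend only on the system, $K$ and $a$.
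\end{corollary}

\begin{proof}
By repeating members, we may assume that ${\mathcal D}$ has $N^a$ of them. As in the proof of Theorem \ref{main.thm}, Lemmas \ref{moment.lem} and \ref{order.lem} show that the series $\hat g({\pmb\gamma}(X))$, $g\in{\mathcal D}$, satisfy (A1)--(A3) with $N^a$ in place of $N$, and that $g\mapsto\hat g({\pmb\gamma}(X))$ is injective on the span of ${\mathcal D}$. Write $f$ in terms of at most $s$ linearly independent members. Since $|\hat f|\le\|f\|_1=O(R^{n/2})$ on $\RR^n$, the same iteration applies. Proposition \ref{half.prop}(a) bounds the coefficients of the error with respect to these members. Their $L^2$ norms are at most $2^{N^{O(1)}}$, so $\lambda+N^{O(1)}$ steps suffice.
\end{proof}

After enlarging $R$ by a constant, Corollary \ref{frame.cor} covers the whole library of wavelet packets \cite{cw} of depth at most $J$ in the scaling space of level $J$, with positions in $[-R,R)^n$. It likewise covers framelets \cite{ronshen} generated from $\Phi$ by finite filters with algebraic coefficients. Compactly supported shearlets are covered by Theorem \ref{all.thm}(i), without a bound on the running time.

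\section{Algorithm}

We summarize the procedure obtained in the proof of Theorem \ref{main.thm}.

\smallskip
\noindent{\bf Algorithm 1:}
\begin{itemize}
\item[1.] Input $s,J,R,\lambda$ and the measurement vector ${\bf m}=(\hat f({\pmb\gamma}(2^{-t}/T)))_{0\le t<2s}$. Set $f'=0$.
\item[2.] {\bf for} $k=-k_0$ to $k_1-1$ {\bf do}
\item[] \quad 2a) Let ${\bf y}$ be $2^k$ times the difference of ${\bf m}$ and the measurement vector of $f'$.
\item[] \quad 2b) Find $q$ and ${\bf Z}_0,\ldots,{\bf Z}_E$ satisfying \eqref{round} by lattice reduction.
\item[] \quad 2c) Form the digits ${\bf Y}_0={\bf Z}_0$ and ${\bf Y}_e={\bf Z}_e-T{\bf Z}_{e-1}$.
\item[] \quad 2d) Solve \eqref{antidiag} by Prony's method, one antidiagonal at a time, as in Lemma \ref{rank.lem}.
\item[] \quad 2e) Find ${\bf c}'$ such that $\sum_\nu c'_\nu F_\nu$ agrees with \eqref{Fprime} modulo $X^{\ell+1}$.
\item[] \quad 2f) Add $2^{-k}\sum_\nu c'_\nu g_\nu$ to $f'$.
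\item[] {\bf end for}
\item[3.] Output $f'$.
\end{itemize}
\smallskip

As an example, take separable Daubechies wavelets in the plane with ten levels, so that $M=4$, $r=1$ and $J=10$. If only the total sparsity $s$ is known, the bound \eqref{ccs.bound} is $80s$, while Algorithm 1 uses $2s$ measurements.

This is a result on exact reconstruction and its complexity, and we report no numerical experiments. The frequencies in \eqref{omega} are exponentially close to the origin, each measurement is read to polynomially many bits, and our bound on noise amplification is $2^{N^{a_3}}$. The algorithm is therefore not a substitute for stable methods when the data have low precision.

\section{Conclusion}

The minimal number of Fourier measurements for $s$-sparse wavelet signals is $2s$, whatever the dimension, the dilation and the number of levels. For algebraic filters and bounded level and support, this number is attained by a deterministic polynomial-time algorithm, which also applies to wavelet packets and framelets. We do not know whether polynomial time is possible for arbitrary filters, for shearlets, or with one sampling set for all $J$ and $R$. It also remains open whether $O(s)$ Fourier measurements allow a running time polynomial in $s$ and $\log N$.

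\end{document}
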